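\documentclass[reqno]{amsart}
\usepackage{hyperref}
\def\R{{\mathbb{R}}}
\def\Q{{\mathbb{Q}}}
\def\N{{\mathbb{N}}}
\def\one{{\mathbf{1}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The envelope theorem for Tonelli problems]{The envelope theorem for Tonelli problems: validity almost everywhere and failure at a fixed horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study problems of Calculus of Variations whose integrand is smooth, superlinear and has a positive definite Hessian in the velocity. Integral inequality constraints are allowed, with smooth integrands which are convex in the velocity and bounded below. With no assumption on the solutions and no qualification condition, we prove that the envelope formula holds for almost every feasible choice of the horizon, the terminal state and the resource levels. With one state variable, the horizon can be fixed arbitrarily. With two or more it cannot, even without constraints: every measurable function on a ball coincides, outside a set of arbitrarily small measure, with a value function at a prescribed horizon. For unconstrained problems with at least two state variables, we characterize the finite measures on the terminal data for which the envelope formula always holds almost everywhere.
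\end{abstract}

\maketitle

\section{Introduction}
We fix $a \in \R^n$ and we consider, for $\pi = (T,b,c) \in \; ]0,+\infty[ \times \R^n \times \R^k$, the problem
\[
(\mathcal{V}, \pi)
\left\{
\begin{array}{rl}
{\rm Minimize} & J(x) := \int_0^T L(t,x(t), x'(t))\, dt\\
{\rm subject} \; {\rm to} & x \in AC([0,T], \R^n), \; x(0) = a, \; x(T) = b\\
\null & \forall i = 1,...,k, \; G_i(x) := \int_0^T g_i(t, x(t), x'(t))\, dt \leq c_i.
\end{array}
\right.
\]
Its value is denoted by $V(\pi)$. The envelope formula identifies the derivatives of $V$ in $T$, $b$ and $c$, up to sign, with the terminal Hamiltonian, the terminal costate and the multipliers. It is the reason why these quantities are read as shadow prices; see \cite{MS} for the role of such formulas in economics.

Blot and Yilmaz \cite{BY} prove an envelope theorem for very general integrands and parameters, and extend it to Optimal Control in \cite{BY2}. In return, \cite{BY} makes assumptions on the unknown solutions: they exist in the class $C^1$, they are directionally differentiable in the parameter, and they satisfy a qualification condition. We ask what remains true when only the data are subject to assumptions. The natural setting is that of Tonelli's existence theorem: $L$ is smooth and superlinear, and $L_{vv} > 0$. In this setting a solution can have infinite speed \cite{BM}, \cite{Da}, so that the terminal costate may not exist. Our answer has three parts.

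\vskip1mm
\noindent
{\bf 1.} When the $g_i$ are smooth, convex in the velocity and bounded below, the envelope formula holds at almost every feasible $(T,b,c)$, for all the solutions. When $n = 1$, the formulas in $b$ and $c$ hold for every $T$ and almost every feasible $(b,c)$ (Theorem \ref{th31}).

\vskip1mm
\noindent
{\bf 2.} When $n \geq 2$ and $T$ is fixed, nothing of this kind survives, already for $k = 0$. Every measurable function on a ball is equal to some $V(T,\cdot)$ outside a set of arbitrarily small measure. On a sphere, the restrictions of value functions are exactly the bounded lower semicontinuous functions (Theorem \ref{th51}, Corollary \ref{cor52}).

\vskip1mm
\noindent
{\bf 3.} Let $n \geq 2$, $k = 0$, and let $\mu$ be a finite measure on the pairs $(T,b)$. The directional envelope formula holds $\mu$-a.e. for every $L$ if and only if $\mu$ vanishes on the compact sets in which every Lipschitz trajectory spends zero time. When this condition fails, there are counterexamples uniformly close to $\frac12 |v|^2$, together with their first two derivatives in $v$ (Theorem \ref{th61}).

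\vskip1mm
Theorem \ref{th31} does not contain the theorem of \cite{BY}: our integrands and parameters are more special, and we do not treat equality constraints.

The closest earlier results concern the case $k=0$. Under growth conditions which make the solutions Lipschitz, $V$ is locally semiconcave \cite{CS}. For Hamiltonians of power growth, differentiability almost everywhere in space-time is proved in \cite{CPT}. Tonelli's partial regularity theorem was extended to $n \geq 2$ by Clarke and Vinter \cite{CV1}, \cite{CV2}. Sychev and Mizel \cite{SM} related the regularity of the solutions to the Lipschitz continuity of the value function. For $n = 1$, the set of the points at which some minimizer has infinite speed is of first category \cite{BN}, and it meets each absolutely continuous graph and each vertical line in a null set (\cite{CKOPW}, Theorem 3.2). Our results show that, for $n \geq 2$ and a fixed initial point, the statement on graphs persists, that the statement on vertical lines is false, and that the first one is the only restriction as far as measures are concerned. The tools that we borrow are credited where they are used.

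The paper is organized as follows. Section 2 contains the notation and some preliminaries. The envelope theorem is stated in Section 3 and proved in Section 4. Section 5 is devoted to value functions at a fixed horizon, and Section 6 to the exceptional set of the envelope formula.

\section{Notation and Preliminaries}
We set $\Omega := \; ]0,+\infty[ \times \R^n$, $\one := (1,...,1) \in \R^k$, $G := (G_1,...,G_k)$, $g := (g_1,...,g_k)$, and $L^{\lambda} := L + \lambda \cdot g$ when $\lambda \in \R^k_+$. We put $V(\pi) := +\infty$ when no curve is admissible, and $\pi$ is called feasible when $V(\pi) < + \infty$. ``Differentiable at a point'' means finite near this point and Fr\'echet differentiable there. $D^+_G V(\pi;\varpi)$ is the right derivative in the direction $\varpi$. For a function $u(t,x)$, $\nabla u$ is the gradient in $x$.

\subsection{Integrands and existence.} We use two conditions.
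\vskip1mm
\noindent
\underline{\bf Condition on the integrand of the criterion.}\\
{\bf (T{\sc on})} $L \in C^{\infty}(\R \times \R^n \times \R^n, \R)$, $L_{vv}$ is positive definite everywhere, and for each $\Lambda > 0$ there exists $C_{\Lambda}$ such that $L(t,x,v) \geq \Lambda |v| - C_{\Lambda}$ everywhere.\\
\underline{\bf Condition on the integrands of the constraints.}\\
{\bf (C{\sc on})} Each $g_i$ belongs to $C^{\infty}(\R \times \R^n \times \R^n, \R)$, is convex in $v$, and is bounded below.
\vskip1mm
Under these conditions, Tonelli's theorems (\cite{BGH}, Chapter 3) give the following. A sequence of curves on a compact interval, starting at $a$ and with bounded $\int L$, has a subsequence which converges uniformly and weakly in $W^{1,1}$; the integrals of $L$ and of the $g_i$ are lower semicontinuous along it. Extending curves by constants after their horizon, we deduce three facts.
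\begin{itemize}
\item $(\mathcal{V},\pi)$ has a solution when $\pi$ is feasible.
\item $V$ is lower semicontinuous.
\item If $\pi_m \to \pi$ and $\limsup V(\pi_m) \leq V(\pi) < + \infty$, then solutions of the $(\mathcal{V},\pi_m)$ converge uniformly, along a subsequence, to a solution of $(\mathcal{V},\pi)$.
\end{itemize}

A solution $x$ is called {\it singular at $T$} when $h(s) := |x(T-s) - b|$ satisfies $h(s)/s \to + \infty$ as $s \to 0+$. Since $\int_{T-s}^T L \, dt \geq \Lambda h(s) - C_{\Lambda} s$ for all $\Lambda$, we then have
\begin{equation}\label{eq21}
\frac{s}{h(s)} \to 0 \quad {\rm and} \quad \frac{1}{h(s)} \int_{T-s}^T L(t,x,x') \, dt \to + \infty .
\end{equation}

\subsection{Monotone functions.} Let $\Gamma \subset \R^d$ be a convex cone with nonempty interior, and $Z \subset \R^d$ be open and convex. A function $W : Z \to \R$ is $\Gamma$-nonincreasing when $W(z') \leq W(z)$ for $z' - z \in \Gamma$. Such a function is measurable and differentiable almost everywhere \cite{CC}. (The usual statement is for functions on $\R^d$ which are monotone in each coordinate. One reduces to it by choosing a basis in $\Gamma$ and composing $W$ with the projection onto a small box.) To treat the value $+\infty$ we compose with $\tanh$, setting $\tanh(+\infty) := 1$.

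\subsection{Invisible sets.} A Borel set $N \subset \Omega$ is called {\it invisible} when $\{ t : (t,\gamma(t)) \in N \}$ is a null set for every Lipschitz $\gamma : \R \to \R^n$. For instance $I \times \R^n$ is invisible when $I \subset \; ]0,+\infty[$ is a null Borel set. An invisible set has empty interior.

\begin{lemma}\label{lem21}
Let $(N_j)$ be a decreasing sequence of compact sets whose intersection $N$ is invisible. Let $(\gamma_j)$ be continuous curves which converge uniformly, on a compact interval, to an absolutely continuous curve $\gamma$. Then the measure of $\{ t : (t,\gamma_j(t)) \in N_j \}$ tends to $0$.
\end{lemma}
\begin{proof}
If $t$ belongs to infinitely many of these sets, then $(t,\gamma(t)) \in N$. Such $t$ form a null set, since $\gamma$ coincides with Lipschitz curves outside sets of arbitrarily small measure. We conclude by dominated convergence.
\end{proof}

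\section{Problems with integral constraints}

\begin{theorem}\label{th31} {\bf (Envelope Theorem).} Under (T{\sc on}) and (C{\sc on}), the following assertions hold.
\begin{itemize}
\item[{\bf (i)}] $V$ is differentiable at almost every feasible $\pi$.
\item[{\bf (ii)}] If $n = 1$, then for every $T > 0$ the function $V(T,\cdot,\cdot)$ is differentiable at almost every $(b,c)$ at which it is finite.
\item[{\bf (iii)}] Let $V(T,\cdot,\cdot)$ be differentiable at $(b,c)$, and set $\lambda := - \nabla_c V(\pi)$. Then $\lambda \in \R^k_+$. Every solution $x$ of $(\mathcal{V},\pi)$ is of class $C^{\infty}$ on a relatively open subset $O$ of $[0,T]$ which has full measure and contains $T$. It satisfies
\[
\frac{d}{dt} L^{\lambda}_v(t,x,x') = L^{\lambda}_x(t,x,x') \;\; {\it on} \; O, \qquad \lambda_i (G_i(x) - c_i) = 0 \;\; (1 \leq i \leq k),
\]
\[
\nabla_b V(\pi) = L^{\lambda}_v(T,b,x'(T)).
\]
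If moreover $V$ is differentiable at $\pi$, then
\[
\partial_T V(\pi) = L^{\lambda}(T,b,x'(T)) - L^{\lambda}_v(T,b,x'(T)) \cdot x'(T).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem32}
By (i) and Fubini's theorem, the conclusion of (ii) holds in every dimension for almost every $T$. Since $L^{\lambda}_v$ is injective in $v$, under the assumption of (iii) any two solutions coincide near $T$.
\end{remark}

\section{Proofs of results of Section 3}
\subsection{Results on short intervals} The first lemma is the classical theorem of Weierstrass and Tonelli ``in the small'' (cf. \cite{CV2}). We recall its proof because we need uniformity in $\lambda$.

\begin{lemma}\label{lem41}
Given $R, M, \kappa > 0$, there exist $h_0, M' > 0$ with the following property. Let $\lambda \in [0,\kappa]^k$, $0 \leq s < t \leq R$, $t - s \leq h_0$, $|\xi| \leq R$ and $|\xi' - \xi| \leq M(t-s)$. Then $\int_s^t L^{\lambda}$ has a unique minimizer among the absolutely continuous curves from $(s,\xi)$ to $(t,\xi')$. It is a $C^{\infty}$ solution of the Euler equation, with speed at most $M'$.
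\end{lemma}
\begin{proof}
The $L^{\lambda}$ satisfy (T{\sc on}) with common constants. Hence their Legendre transforms $H^{\lambda}(t,x,p)$ are smooth, and each derivative is bounded on compact sets uniformly in $\lambda$. Let $X(\tau;y,p)$ be the position at time $\tau$ of the Hamiltonian trajectory which starts from $(y,p)$ at time $s$. For small $h_0$, the continuous mapping
\[
v \mapsto (t-s)^{-1} \big( X(t;\xi, L^{\lambda}_v(s,\xi,v)) - \xi \big)
\]
is within distance $1$ of the identity on the ball $|v| \leq M+1$. Brouwer's theorem gives $p$, in a fixed bounded set, such that $X(t;\xi,p) = \xi'$. The extremal $X(\cdot\,;\xi,p)$ has uniformly bounded speed, and its integral is $O(h_0)$.

For small $h_0$, the mappings $y \mapsto X(\tau;y,p)$, $s \leq \tau \leq t$, are $C^1$-close to the identity on $B(\xi,3)$. So the method of characteristics gives a smooth solution $u$ of $u_{\tau} + H^{\lambda}(\tau,y,\nabla u) = 0$ on $[s,t] \times B(\xi,2)$, with $u(s,y) = p \cdot y$. We have $L^{\lambda} \geq u_{\tau} + \nabla u \cdot v$, with equality exactly when $v = H^{\lambda}_p(\tau,y,\nabla u)$. Therefore our extremal is the unique minimizer among the curves which stay in $B(\xi,2)$. On a curve which leaves this ball the integral is at least $2 - O(h_0)$, which is larger when $h_0$ is small.
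\end{proof}

Following the terminology of \cite{Cl}, we call a feasible $\pi = (T,b,c)$ {\it calm} when
\[
\sup_{m \in \N} \, 2^m \big( V(\pi) - V(T,b,c + 2^{-m} \one) \big) < + \infty.
\]
When $k = 0$, every $\pi$ is calm. The next lemma extends Tonelli's partial regularity theorem to calm problems. It rests on the absence of a duality gap on short intervals.

\begin{lemma}\label{lem42}
Let $\pi$ be calm, let $x$ be a solution of $(\mathcal{V},\pi)$, and let $\tau \in [0,T]$ satisfy $\liminf_{t \to \tau} |x(t) - x(\tau)|/|t - \tau| < + \infty$. Then $x$ is of class $C^{\infty}$ on a neighborhood of $\tau$ in $[0,T]$. In particular, either $x$ is smooth near $T$ or $x$ is singular at $T$.
\end{lemma}
\begin{proof}
The function $r \mapsto V(T,b,c + r \one)$ is nonincreasing and bounded below. By calmness, there exists $\kappa > 0$ such that $V(T,b,c + r\one) \geq V(\pi) - \kappa r$ for all $r \geq 0$. Consequently, for every curve $y$ with the same endpoints as $x$,
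\begin{equation}\label{eq41}
J(x) \leq J(y) + \kappa \sum_{1 \leq i \leq k} (G_i(y) - c_i)_+ .
\end{equation}
Take $M$ larger than the lower limit in the statement, and $R \geq \max(T, \sup |x|)$. There are arbitrarily short intervals, having $\tau$ as an endpoint, on which the difference quotient of $x$ has norm less than $M$. Enlarging one of them slightly, we obtain a neighborhood $[s,t]$ of $\tau$ in $[0,T]$ to which Lemma \ref{lem41} applies, with $\xi = x(s)$ and $\xi' = x(t)$.

Let $y_{\lambda}$ be equal to the minimizer of that lemma on $[s,t]$, and to $x$ elsewhere. The $y_{\lambda}$ are bounded in $C^2([s,t])$ by the Euler equation. By uniqueness, $\lambda \mapsto y_{\lambda}$ is then continuous into $C^1([s,t])$. Let $\Pi$ be the projection onto $[0,\kappa]^k$. Brouwer's theorem gives $\lambda$ such that $\lambda = \Pi(\lambda + G(y_{\lambda}) - c)$. Thus $\lambda_i = \kappa$ when $G_i(y_{\lambda}) > c_i$, and $\lambda_i = 0$ when $G_i(y_{\lambda}) < c_i$. Using (\ref{eq41}), we obtain
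\[
J(x) + \lambda \cdot (G(x) - c) \leq J(x) \leq J(y_{\lambda}) + \lambda \cdot (G(y_{\lambda}) - c).
\]
So $x$ minimizes $\int_s^t L^{\lambda}$, and by uniqueness $x = y_{\lambda}$.
\end{proof}

\subsection{Proof of Theorem \ref{th31}} {\sf Conclusion (i)}. Let $Z$ be a bounded open convex set of parameters. Let $\pi = (T,b,c)$ and $\pi' = (T+h, b + \beta, c + d)$ belong to $Z$, with $|\beta| \leq h$. We prolong an admissible curve for $\pi$ by the segment from $(T,b)$ to $(T+h,b+\beta)$. Each integral increases by at most $Ch$, where $C$ depends only on $Z$. Hence $\tanh(V - CT)$ is $\Gamma$-nonincreasing on $Z$, for
\[
\Gamma := \{ (h,\beta,d) : |\beta| \leq h, \; d_i \geq Ch \; {\rm for \; all} \; i \}.
\]
It is therefore differentiable almost everywhere. At a feasible point where it is differentiable, so is $V$.

\vskip1mm
\noindent
{\sf Conclusion (ii)}. We fix $T$, we write $V(z)$ for $z = (b,c)$, and we work in an open cube $Z$ of side less than $T$. The feasible points which are not calm form a Borel set. When $k \geq 1$, this set is null on each line of direction $(0,\one)$, by monotonicity. So almost every feasible point is calm.

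Let $x$ be a solution at a calm point. By Lemma \ref{lem42} and since $n = 1$, the quotient $(x(T-s) - b)/s$ has a limit in $[-\infty,+\infty]$ as $s \to 0+$. Hence there exist $m \in \N$ and a sign such that $\pm(x(t) - b) \geq - m (T-t)$ on $[0,T]$. We fix $m$ and, by symmetry, the sign $+$. Let $A$ be the set of the $z \in Z$ which possess a solution satisfying this inequality. It suffices to prove that $V$ is differentiable at almost every point of $A$.

Let $z \in A$, let $x$ be such a solution, and let $0 \leq h \leq T$. The curve
\[
t \mapsto \max \{ x(t), \; b + h - (m+1)(T-t) \}
\]
is equal to $x$ on $[0,T-h]$ and ends at $b+h$. Where it differs from $x$, its position and its speed are uniformly bounded. Since the integrands are bounded below, each integral increases by at most $Ch$, where $C$ depends only on $m$ and $Z$. We set
\[
W := \tanh(V - Cb), \qquad \Gamma := \{ (h,d) : h \geq 0, \; d_i \geq Ch \; {\rm for \; all} \; i \}.
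\]
We have shown that $W(z') \leq W(z)$ when $z \in A$, $z' \in Z$ and $z' - z \in \Gamma$. The function
\[
W^+(z') := \inf \big( \{ 1 \} \cup \{ W(z) : z \in A, \; z' - z \in \Gamma \} \big)
\]
is $\Gamma$-nonincreasing, and $W \leq W^+$ on $Z$. The measurable set $A' := \{ W = W^+ \}$ contains $A$.

Almost every $z \in A$ is a density point of $A'$ at which $W^+$ is differentiable. We fix such a $z$. Near $z$, the function $V^+ := \tanh^{-1}(W^+) + Cb$ is finite, and $V \leq V^+$ with equality on $A'$. Setting $q := \nabla V^+(z)$, we obtain
\[
V(z') \leq V(z) + q \cdot (z' - z) + o(|z' - z|).
\]

For the opposite inequality, we fix $\eta \in \; ]0,1[$. Let $z' = (b',c') \neq z$ be close to $z$, let $y$ be a solution for $z'$, and set $r := \eta |z' - z|$. Suppose that $y(T-r) \geq b'$; the other case is symmetric. For $b'' \in [b', b'+r]$, we replace $y$ on $[T-r,T]$ by $\max \{ y(t), b'' - (T-t) \}$. With a constant $C'$ independent of $z'$ and $\eta$, this shows that $V \leq V(z') + C'r$ on the cube
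\[
[b',b'+r] \times \prod_{1 \leq i \leq k} [c'_i + C'r, \; c'_i + C'r + r].
\]
When $z'$ is close enough to the density point $z$, this cube contains a point $z''$ of $A'$. Then
\[
V(z') \geq V^+(z'') - C'r \geq V(z) + q \cdot (z' - z) - C'' \eta |z' - z| - o(|z' - z|),
\]
where $C''$ is independent of $\eta$. Since $\eta$ is arbitrary, $V$ is differentiable at $z$.

\vskip1mm
\noindent
{\sf Conclusion (iii)}. We have $\lambda \geq 0$ since $V$ is nonincreasing in $c$. If $G_i(x) < c_i$, a small decrease of $c_i$ leaves $V$ unchanged, so $\lambda_i = 0$.

The parameter $\pi$ is calm, and $x$ is differentiable almost everywhere. By Lemma \ref{lem42}, the largest relatively open set $O$ on which $x$ is smooth has full measure. Suppose that $T \notin O$. Then $x$ is singular at $T$. The stopped curve $t \mapsto x(\min(t,T-s))$ shows that, for some $C$ and all small $s$,
\begin{equation}\label{eq42}
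V(T, x(T-s), c + Cs \one) \leq V(\pi) - \int_{T-s}^T L(t,x,x') \, dt + Cs.
\end{equation}
By (\ref{eq21}), this contradicts the differentiability of $V(T,\cdot,\cdot)$. Hence $T \in O$.

Let $\varphi \in C^{\infty}([0,T],\R^n)$ have its support in $O \setminus \{0\}$. For all real $\epsilon$,
\[
J(x + \epsilon \varphi) \geq V \big( T, \; b + \epsilon \varphi(T), \; c + G(x + \epsilon \varphi) - G(x) \big),
\]
with equality at $\epsilon = 0$. Differentiating at $\epsilon = 0$, we obtain
\[
\int_0^T \big( L^{\lambda}_x(t,x,x') \cdot \varphi + L^{\lambda}_v(t,x,x') \cdot \varphi' \big) \, dt = \nabla_b V(\pi) \cdot \varphi(T).
\]
This gives the Euler equation on $O$ and then the formula for $\nabla_b V$.

Lastly, we extend $x$ smoothly beyond $T$. For $t$ near $T$, integrating along $x$, we have $\int_0^t L \geq V(t, x(t), c + \int_T^t g)$, with equality at $t = T$. When $V$ is differentiable at $\pi$, this gives $L = \partial_T V + \nabla_b V \cdot x'(T) - \lambda \cdot g$ at $t = T$, which is the last formula. \qed

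\section{Value functions at a fixed horizon}
From now on $k = 0$, so that $V$ is a real function on $\Omega$. We state the result in a first subsection, we describe one step of the construction in a second one, and we iterate this step in the last one.

\subsection{A realization theorem} A nonempty compact set $K \subset \R^n$ is called {\it accessible} when it is contained in the closure of a set $D$ such that no segment $[y,y']$ with $y, y' \in D$ meets $K$. In particular $D \cap K = \emptyset$.

\begin{theorem}\label{th51}
Let $T > 0$, let $K \subset \R^n$ be accessible, and let $F : K \to \R$. The two following assertions are equivalent.
\begin{itemize}
\item[{\bf (i)}] There exists $L$ satisfying (T{\sc on}) such that $V(T,b) = F(b)$ for all $b \in K$.
\item[{\bf (ii)}] $F$ is bounded and lower semicontinuous.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor52} Let $n \geq 2$ and $T > 0$.
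\begin{itemize}
\item[{\bf ($\alpha$)}] Let $F$ be a measurable real function on a ball of $\R^n$, and $\epsilon > 0$. There exists $L$ satisfying (T{\sc on}) such that $V(T,\cdot) = F$ on this ball, outside a set of measure less than $\epsilon$.
\item[{\bf ($\beta$)}] Every bounded lower semicontinuous function on a sphere, or on a compact subset of a hyperplane, is the restriction of $V(T,\cdot)$ for some $L$ satisfying (T{\sc on}).
\end{itemize}
\end{corollary}
\begin{proof}
For ($\alpha$), take $D = \Q^n$. Since $n \geq 2$, the union of the segments with endpoints in $D$ is a null set. Lusin's theorem gives a compact subset $K$ of the ball, disjoint from this union and omitting a measure less than $\epsilon$, on which $F$ is continuous. For ($\beta$), take for $D$ the open ball or an open half-space.
\end{proof}

\begin{remark}\label{rem53}
The substitution $x(t) = y(t) + tb/T$ fixes the endpoints and moves the parameter $b$ into a $C^{\infty}$ integrand, which is the form used in \cite{BY}. By ($\beta$), over absolutely continuous curves, the value of such a problem with two state variables and one parameter in $[0,1]$ can be any continuous function of this parameter.
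\end{remark}

\subsection{Lowering the value along a segment} We fix a smooth convex function $\sigma$ on $\R$ such that $\sigma(r) = 0$ for $r \leq 0$ and $\sigma(r) = r-1$ for $r \geq 2$. It is nondecreasing and $r - 1 \leq \sigma(r) \leq r_+$. For $1 \leq m \leq \infty$ we set
\[
\ell_m(v) := \sqrt{1 + |v|^2} - 1 + \sum_{2 \leq j \leq m} \sigma(|v| - j).
\]
These functions are smooth and nonnegative, vanish at $0$, and have positive definite Hessians. For finite $m$, $m|v| - \ell_m(v)$ is nonnegative and bounded.

An integrand has {\it quadratic growth} when it lies between $C^{-1}|v|^2 - C$ and $C(1 + |v|^2)$ for some $C > 0$. If $L$ satisfies (T{\sc on}) and has quadratic growth, then $V(s,\cdot)$ is continuous for each $s > 0$. Indeed, upper semicontinuity follows by adding $t(b'-b)/s$ to a solution and using dominated convergence.

A smooth function $P(x,v)$ is called an {\it $m$-integrand} when it has quadratic growth and $P - \ell_m$ is nonnegative, convex in $v$, and zero for $|v| \leq m$. The $m$-integrands form a convex set which decreases with $m$ and always contains $\ell_{\infty}$.

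The next lemma lowers the value function along a segment and nearly preserves it elsewhere. This is done by charging fast motions only.

\begin{lemma}\label{lem54}
Let $L$ satisfy (T{\sc on}) and have quadratic growth, and suppose that $L(t,x,0) = 0$ for $t \geq s$, where $s > 0$. Let $\hat y, y \in \R^n$ and $\theta, A \in \R$ satisfy $V(s,\hat y) \leq \theta \leq A$. Let $U$ be a bounded open neighborhood of $[\hat y,y]$, $m \geq 1$ and $\eta > 0$.

Then there exist $s' \in \; ]s,s+\eta[$, an $m$-integrand $P$, and $\alpha \in C^{\infty}(\R,[0,1])$, equal to $0$ for $t \leq s$ and to $1$ for $t \geq s'$, such that the value function $\tilde V$ of $\tilde L := (1 - \alpha(t)) L + \alpha(t) P$ has the following properties.
\begin{itemize}
\item[{\bf (a)}] $\tilde V(s',y) \leq \theta + m |y - \hat y|$.
\item[{\bf (b)}] For $t \in [s,s']$, we have $\tilde V(t,x) \geq \min \{ V(s,x), \theta \} - \eta$ when $x \in U$, and $\tilde V(t,x) \geq \min \{ V(s,x), A \} - \eta$ when $x \notin U$.
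\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi$ be the point of $[\hat y,y]$ nearest to $y$ at which $V(s,\xi) \leq \theta$. By continuity, either $\xi = y$ or $V(s,\cdot) \geq \theta$ on $[\xi,y]$. Let $\beta : \R^n \to [0,1]$ be continuous, equal to $1$ on $[\hat y,y]$ and to $0$ outside $U$. The function
\[
f := \min \{ V(s,\cdot), \; A + \beta (\theta - A) \}
\]
is continuous and constant on $[\xi,y]$. It is equal to $A$ outside a compact set, because $V(s,x) \to + \infty$ as $|x| \to \infty$. Using a partition of unity, we choose a smooth $\phi$, constant on $[\xi,y]$ and constant outside a compact set, such that $f - \eta/2 \leq \phi \leq f$.

We choose $C \geq m \sup |\nabla \phi|$ so large that $L \geq \nabla \phi(x) \cdot v - C$ everywhere, and we set
\[
\tau := \frac{\eta}{4(C+1)}, \qquad s' := s + 2 \tau, \qquad R := m + \frac{|y - \xi|}{\tau},
\]
\[
P(x,v) := \ell_m(v) + \sigma(|v| - R)^2 + \sigma(\nabla \phi(x) \cdot v - C).
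\]
This is an $m$-integrand. We take $\alpha = 0$ for $t \leq s$ and $\alpha = 1$ for $t \geq s + \tau$.

To prove (a), we follow a solution up to $(s,\xi)$, we stay at $\xi$ until $s + \tau$, and we go to $(s',y)$ at constant velocity. The stay costs nothing. On the last part the speed is at most $R$ and $\nabla \phi \cdot v = 0$, so $P = \ell_m$ there, and the cost is at most $m|y - \xi|$.

To prove (b), note that $\tilde L \geq \nabla \phi \cdot v - C - 1$ and that $\tilde V(s,\cdot) = V(s,\cdot) \geq \phi$. Integrating along any curve, we obtain, for $t \in [s,s']$,
\[
\tilde V(t,\cdot) \geq \phi - 2\tau(C+1) \geq f - \eta. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th51}} The function $V(T,\cdot)$ is lower semicontinuous, and comparison with segments shows that it is locally bounded above. So (i) implies (ii).

We now assume (ii). It suffices to obtain (i) for one horizon $T'$: we then replace $L$ by $\rho L(\rho t, x, v/\rho)$, where $\rho := T'/T$.

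\vskip1mm
\noindent
{\bf The targets.} We set $A := \sup F + 1$ and, for $m \geq 1$,
\[
F_m(x) := \min_{b \in K} (F(b) + m|x-b|), \qquad \theta_m := F_m - 2^{-m}, \qquad r_m := \frac{2^{-m-4}}{m+1}.
\]
The function $F_m$ is $m$-Lipschitz, $F_m \leq F_{m+1}$, and $F_m \to F$ pointwise on $K$. We choose finite sets $D_m \subset D$ at Hausdorff distance at most $r_m$ from $K$. Then
\begin{equation}\label{eq51}
\theta_m(y) + 2^{-m-2} \leq F(b) \quad {\rm when} \; b \in K \; {\rm and} \; |y - b| \leq r_m .
\end{equation}
In particular $\theta_m \leq A$ on $D_m$. For $m \geq 2$ and $y \in D_m$, we choose $\hat y \in D_{m-1}$ such that $|y - \hat y| \leq 2 r_{m-1}$. We have
\begin{equation}\label{eq52}
m |y - \hat y| \leq 2^{-m-2}, \qquad \theta_{m-1}(\hat y) + 2^{-m-1} \leq \theta_m(y).
\end{equation}
We enumerate the pairs $(m,y)$, $m \geq 2$, $y \in D_m$, as $(m_i,y_i)_{i \geq 1}$, with $m_i$ nondecreasing. Since $K$ is accessible, $[\hat y_i,y_i]$ has an open neighborhood $U_i \subset B(y_i, 2^{-m_i})$ whose closure does not meet $K$.

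\vskip1mm
\noindent
{\bf The integrand.} Since $D_1 \cap K = \emptyset$, there exists $\phi_0 \in C^{\infty}_c(\R^n)$ such that $\ell_{\infty}(x-a) + \phi_0(x)$ is at least $A$ near $K$ and at most $\theta_1$ on $D_1$. Let $\alpha_0$ be smooth, equal to $0$ for $t \leq 0$ and to $1$ for $t \geq 1$. We start from $t_1 := 1$ and from the integrand
\[
\ell_{\infty}(v) + \alpha_0'(t) \phi_0(x) + \alpha_0(t) \nabla \phi_0(x) \cdot v .
\]
Its last two terms form a total derivative. Hence, by Jensen's inequality, $V(1,x) = \ell_{\infty}(x-a) + \phi_0(x)$.

At step $i$, we modify the current integrand by Lemma \ref{lem54}, applied with
\[
s = t_i, \quad (\hat y, y) = (\hat y_i, y_i), \quad \theta = \theta_{m_i}(y_i), \quad U = U_i, \quad m = m_i, \quad \eta = 2^{-i},
\]
and we set $t_{i+1} := s'$. This step changes nothing for $t \leq t_i$, and it preserves (T{\sc on}) and the quadratic growth. For $t \geq 1$ all the integrands are nonnegative and vanish at $v = 0$, so $V(t,x)$ is nonincreasing in $t \geq 1$. By (a) and (\ref{eq52}), step $i$ ensures that
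\begin{equation}\label{eq53}
V(t,y_i) \leq \theta_{m_i}(y_i) + 2^{-m_i-2} \quad {\rm for} \; t \geq t_{i+1}.
\end{equation}
The corresponding inequality holds on $D_1$ for $t \geq 1$. Since $D_{m-1}$ is treated before $D_m$, the second inequality in (\ref{eq52}) shows by induction that the assumption $V(t_i,\hat y_i) \leq \theta$ of the lemma is fulfilled at each step.

The $t_i$ increase to a finite limit $T'$, and $L$ is now defined for $t < T'$. We set $L := \ell_{\infty}$ for $t \geq T'$. For $t \geq t_{i+1}$, the function $L(t,\cdot,\cdot)$ is an $m_i$-integrand. So $L = \ell_{\infty}(v)$ when $t \geq t_{i+1}$ and $|v| \leq m_i$. Since $m_i \to \infty$, $L$ is of class $C^{\infty}$, and $L_{vv}$ is positive definite. Given $\Lambda$, choose $i$ with $m_i \geq \Lambda$. We have $L \geq \ell_{m_i}$ for $t \geq t_{i+1}$, and $L$ has quadratic growth for $t \leq t_{i+1}$. Hence $L - \Lambda |v|$ is bounded below, and (T{\sc on}) holds.

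\vskip1mm
\noindent
{\bf The value on $K$.} Let $b \in K$. For each $m$, there is a point of $D_m$ within distance $r_m$ of $b$. By (\ref{eq51}) and (\ref{eq53}), $V(T',\cdot) \leq F(b)$ at this point. Lower semicontinuity gives $V(T',b) \leq F(b)$.

Now let $\gamma < F(b)$, and choose $m$ such that $F_m(b) > \gamma$. Recall that $F_m$ is continuous, that $\theta_{m_i} \geq F_m - 2^{-m_i}$ for large $i$, and that the diameter of $U_i$ tends to $0$. So there exists a neighborhood $N$ of $b$ such that, for all large $i$,
\begin{equation}\label{eq54}
U_i \cap N \neq \emptyset \; \Longrightarrow \; \theta_{m_i}(y_i) \geq \gamma + 2^{1-i}.
\end{equation}
No $\overline{U_i}$ contains $b$. After shrinking $N$, (\ref{eq54}) therefore holds for all $i$, and also $V(1,\cdot) \geq A \geq \gamma + 1$ on $N$.

If $V(t_i,\cdot) \geq \gamma + 2^{1-i}$ on $N$, then (b) and (\ref{eq54}) give $V(t,\cdot) \geq \gamma + 2^{-i}$ on $N$ for $t \in [t_i,t_{i+1}]$. By induction, $V \geq \gamma$ on $[1,T'[ \times N$. A curve ending at $(T',b)$ lies in $N$ just before $T'$, and $L \geq 0$ for $t \geq 1$. So its cost is at least $\gamma$. Letting $\gamma \to F(b)$, we obtain $V(T',b) \geq F(b)$. \qed

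\section{The exceptional set}
\subsection{A converse of the envelope theorem} We still assume that $k = 0$. Let $\Sigma(L)$ be the set of the $(T,b) \in \Omega$ for which some solution is singular at $T$. Outside $\Sigma(L)$, each solution $x$ is smooth near $T$ by Lemma \ref{lem42}, and we set
\[
p(x) := \big( L - L_v \cdot x'(T), \; L_v \big) \in \R \times \R^n,
\]
where $L$ and $L_v$ are evaluated at $(T,b,x'(T))$.

\begin{theorem}\label{th61} The following assertions hold.
\begin{itemize}
\item[{\bf (I)}] Let $L$ satisfy (T{\sc on}). Then $\Sigma(L)$ is closed in $\Omega$ and invisible. If $z \in \Omega \setminus \Sigma(L)$, then $V$ is Lipschitz near $z$ and, for all $\varpi \in \R \times \R^n$,
\begin{equation}\label{eq61}
D^+_G V(z;\varpi) = \min \{ p(x) \cdot \varpi : x \; {\it is \; a \; solution \; of} \; (\mathcal{V},z) \}.
\end{equation}
If $(T,b) \in \Sigma(L)$, then
\begin{equation}\label{eq62}
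\liminf_{b' \to b} \frac{V(T,b') - V(T,b)}{|b' - b|} = \liminf_{h \to 0+} \frac{V(T+h,b) - V(T,b)}{h} = - \infty .
\end{equation}
\item[{\bf (II)}] Let $n \geq 2$, let $K \subset \Omega$ be compact and invisible, let $\mu$ be a finite Borel measure on $\Omega$, and let $\epsilon > 0$. There exists $L$ satisfying (T{\sc on}) such that $L - \frac12 |v|^2$ and its first two derivatives in $v$ are bounded by $\epsilon$, and
\[
\Sigma(L) \subset K, \qquad \mu(K \setminus \Sigma(L)) < \epsilon .
\]
\item[{\bf (III)}] Let $n \geq 2$ and let $\mu$ be a finite Borel measure on $\Omega$. Then $\mu(\Sigma(L)) = 0$ for all $L$ satisfying (T{\sc on}) if and only if $\mu$ vanishes on all the compact invisible sets.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem62}
By (I), $\Sigma(L)$ is exactly the set where the envelope formula (\ref{eq61}) fails. Let $\mu$ be the product of a finite measure $\nu$ on the horizons and of the Lebesgue measure on a ball. When $n = 1$, the formula holds $\mu$-a.e. for all $L$ and all $\nu$, by Theorem \ref{th31} (ii). When $n \geq 2$, it holds $\mu$-a.e. for all $L$ if and only if $\nu$ is absolutely continuous.

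The integrands of (II) have quadratic growth. Their value functions are therefore unchanged if only $C^1$ curves are admitted, as in \cite{BY}.
\end{remark}

\subsection{Raising the momentum on an invisible set} The first lemma is the width function construction of Alberti, Cs\"ornyei and Preiss \cite{ACP}. It is also used in \cite{AM} for the analogous converse of Rademacher's theorem.

\begin{lemma}\label{lem63}
Let $K \subset \Omega$ be compact and invisible, and $\eta > 0$. There exists $w \in C^{\infty}(\R \times \R^n)$ such that $0 \leq w \leq \eta$, $|\nabla w| \leq \eta$, $0 \leq w_t \leq 1$, and $w_t = 1$ on $K$.
\end{lemma}
\begin{proof}
Call a curve slow when it is $\eta^{-1}$-Lipschitz. By Ascoli's theorem and Lemma \ref{lem21}, $K$ has an open neighborhood $U$ in which the graph of every slow curve spends a time at most $\eta$. Let $w_0(t,x)$ be the supremum of
\[
{\rm meas} \{ s \leq t' : (s,\gamma(s)) \in U \} - (t' - t)
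\]
over all $t' \geq t$ and all slow curves $\gamma$ with $\gamma(t') = x$. Then $0 \leq w_0 \leq \eta$.

Let $h > 0$. Using the same pair $(t',\gamma)$, we get $w_0(t,x) \geq w_0(t+h,x) - h$. Prolonging $\gamma$ by a constant up to the time $\max(t',t+h)$, we get $w_0(t+h,x) \geq w_0(t,x)$, and even $w_0(t+h,x) \geq w_0(t,x) + h$ when $[t,t+h] \times \{x\} \subset U$. Prolonging $\gamma$ to $x'$ at speed $\eta^{-1}$, we get $w_0(t,x') \geq w_0(t,x) - \eta |x' - x|$. A fine enough mollification of $w_0$ has the required properties.
\end{proof}

We write $E(u) := u_t + \frac12 |\nabla u|^2$. The second lemma uses a corrugation in the manner of Nash \cite{Na}. Its direction is orthogonal to $\nabla u$, and this is where $n \geq 2$ is needed.

\begin{lemma}\label{lem64}
Let $n \geq 2$, $0 < \delta < 1$ and $\eta > 0$. Let $K$ and $\mu$ be as in (II), and let $N \subset \Omega$ be an open neighborhood of $K$. Let $u \in C^{\infty}(\Omega)$ satisfy $|E(u)| \leq 2\delta^2$ on $\Omega$ and $|E(u)| < \delta^2$ on $K$. Then there exist $\tilde u \in C^{\infty}(\Omega)$ and a compact set $\tilde K \subset K$ with the following properties.
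\begin{itemize}
\item[{\bf (a)}] $\tilde u - u \in C^{\infty}_c(N)$, $|\tilde u - u| \leq \eta$, and $\mu(K \setminus \tilde K) \leq \eta$.
\item[{\bf (b)}] $|E(\tilde u)| \leq 2 \delta^2$ on $\Omega$, and $|E(\tilde u)| < \delta^2$ on $\tilde K$.
\item[{\bf (c)}] $|\nabla \tilde u|^2 \geq |\nabla u|^2 - \eta$ on $\Omega$, and $|\nabla \tilde u|^2 \geq |\nabla u|^2 + \delta^2/2$ on $\tilde K$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $\eta < \delta^2/8$ and that $|E(u)| < \delta^2$ on $N$. We take a grid of open cubes of $\R \times \R^n$ whose faces are $\mu$-null. We choose it so fine that each cube $Q$ which meets $K$ is contained in $N$, and that the oscillation of $\nabla u$ on $Q$ is at most $\eta/8$. Since $n \geq 2$, there is a unit vector $e_Q \in \R^n$ such that $|e_Q \cdot \nabla u| \leq \eta/8$ on $Q$. For these finitely many cubes, we choose $\alpha_Q \in C^{\infty}_c(Q,[0,1])$ such that $\mu(K \setminus \bigcup_Q \{ \alpha_Q = 1 \}) \leq \eta/2$.

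Let $\zeta$ be smooth and $1$-periodic, with $|\zeta'| \leq 1$, and with $|\zeta'| = 1$ outside a set of measure at most $\eta/(2\mu(K) + 1)$ in each period. For $\omega > 0$ and $s \in [0,1]$ we set
\[
\psi_Q := \omega \, e_Q \cdot x + s, \qquad u^1 := u + \frac{\delta}{\omega} \sum_Q \alpha_Q \, \zeta(\psi_Q).
\]
On $Q$ we have $\nabla u^1 = \nabla u + \delta \alpha_Q \zeta'(\psi_Q) e_Q + O(1/\omega)$ and $u^1_t = u_t + O(1/\omega)$, uniformly in $s$. We fix $\omega$ so large that the three functions
\[
u^1 - u, \qquad u^1_t - u_t, \qquad |\nabla u^1|^2 - |\nabla u|^2 - \delta^2 \sum_Q \alpha_Q^2 \, \zeta'(\psi_Q)^2
\]
are bounded by $\eta/2$. Then $|E(u^1)| \leq \frac74 \delta^2$ on $N$. By Fubini's theorem we can choose $s$ such that the compact set
\[
\tilde K := K \cap \bigcup_Q \{ \alpha_Q = 1, \; |\zeta'(\psi_Q)| = 1 \}
\]
satisfies $\mu(K \setminus \tilde K) \leq \eta$.

Let $\beta \in C^{\infty}_c(N,[0,1])$ be equal to $1$ on $K$. We set $\tilde u := u^1 - w \beta E(u^1)$, where $w$ is given by Lemma \ref{lem63} with a parameter $\eta'$. When $\eta'$ is small enough, the three functions
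\[
\tilde u - u^1, \qquad |\nabla \tilde u|^2 - |\nabla u^1|^2, \qquad E(\tilde u) - (1 - w_t \beta) E(u^1)
\]
are bounded by $\eta/2$. We have $0 \leq w_t \beta \leq 1$, and $w_t \beta = 1$ on $K$. Properties (a), (b) and (c) follow.
\end{proof}

\subsection{Proof of Theorem \ref{th61}} {\bf Conclusion (I)}. Let $z = (T,b) \notin \Sigma(L)$. We first record a comparison. Let $x$ be a solution for $z' = (T',b')$, with $z'$ near $z$, and suppose that $x$ is smooth on $[T-h,T']$ with speed at most $M'$. We prolong it a little by the Euler equation. For $z'' = (T'',b'')$ near $z$, the curve
\[
t \mapsto x(t) + \frac{(t - T + h)_+}{T'' - T + h} \, (b'' - x(T''))
\]
is admissible for $z''$. Its cost is a smooth function of $z''$, whose gradient at $z'$ is $p(x)$ by the Euler equation. So
\begin{equation}\label{eq63}
V(z'') \leq V(z') + p(x) \cdot (z'' - z') + C |z'' - z'|^2,
\end{equation}
where $C$ and the neighborhood of $z$ depend only on $z$, $h$ and $M'$. Taking $z' = z$, we see that $V$ is upper semicontinuous at $z$.

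Let $z_m = (T_m,b_m) \to z$, and let $x_m$ be a solution for $z_m$. A subsequence converges uniformly to a solution $x$ for $z$, and $x$ is smooth near $T$. So there exists $M$ such that $|b - x(T-h)| < Mh$ for all small $h > 0$. We fix such an $h$, smaller than the $h_0$ of Lemma \ref{lem41}. For large $m$ in the subsequence, that lemma applies to $x_m$ on $[T-h,T_m]$. Thus these $x_m$ are smooth there, with uniformly bounded speed. By the Euler equation they are bounded in $C^2$, and so $p(x_m) \to p(x)$.

Since the sequences were arbitrary, there exist $h$, $M'$ and a neighborhood of $z$ such that all the solutions, for all $z'$ in this neighborhood, satisfy the assumption leading to (\ref{eq63}). Hence $\Sigma(L)$ is closed and $V$ is Lipschitz near $z$. We apply (\ref{eq63}) with $(z',z'') = (z, z + r\varpi)$ and let $r \to 0+$: the upper limit of the difference quotient is at most $p(x) \cdot \varpi$ for every solution $x$ for $z$. We then apply it with $(z',z'') = (z + r\varpi, z)$ and use the convergence just proved: the lower limit is at least $p(x) \cdot \varpi$ for some solution $x$ for $z$. This proves (\ref{eq61}).

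Now let $(T,b) \in \Sigma(L)$, and let $x$ be a solution which is singular at $T$. The first lower limit in (\ref{eq62}) is $-\infty$ by (\ref{eq42}) and (\ref{eq21}). Let $\gamma$ be a Lipschitz curve with $\gamma(T) = b$, and let $h = h(s)$. We follow $x$ until $T-s$, and then the segment to $(T+h,\gamma(T+h))$, whose speed is at most $1 + {\rm Lip}(\gamma)$. This gives
\[
V(T+h,\gamma(T+h)) \leq V(T,b) - \int_{T-s}^T L(t,x,x') \, dt + C(h+s).
\]
By (\ref{eq21}), the lower right derivative of $t \mapsto V(t,\gamma(t))$ at $T$ is $- \infty$. A constant $\gamma$ completes the proof of (\ref{eq62}).

On the other hand, for every Lipschitz $\gamma$, the function $V(t,\gamma(t)) - \int_0^t L(\tau,\gamma,\gamma') \, d\tau$ is nonincreasing. So $V(t,\gamma(t))$ has a finite derivative for almost every $t > 0$. Therefore $\Sigma(L)$ is invisible.

\vskip1mm
\noindent
{\bf Conclusion (II)}. As in \cite{Da} and \cite{CKOPW}, we first build a calibration and then fit the integrand to it. We may assume that $\epsilon < 1/2$. We fix $\chi \in C^{\infty}_c(\R^n,[0,1])$, equal to $1$ near $0$, and $\delta \in \; ]0,1[$ such that $2\delta^2 \Vert \chi \Vert_{C^2} \leq \epsilon$.

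We start from $K_0 := K$ and $u_0(t,x) := |x-a|^2/(2t)$, for which $E(u_0) = 0$. Let $t_0 > 0$ be such that $t \geq 3t_0$ on $K$. Given $(u_j,K_j)$, let $N_j$ be the open $2^{-j}t_0$-neighborhood of $K_j$. We obtain $(u_{j+1},K_{j+1})$ from Lemma \ref{lem64}, applied with $N_j$ and $\eta = 2^{-j-2}\epsilon$.

The compact sets $\overline{N_j}$ decrease to $S := \bigcap_j K_j$, and $\mu(K \setminus S) < \epsilon$. The $u_j$ converge uniformly to a function $u$, and $u = u_j$ outside $\overline{N_j}$. So $u$ is smooth on $\Omega \setminus S$. There it satisfies $|E(u)| \leq 2\delta^2$ and $|\nabla u|^2 \geq |\nabla u_j|^2 - 1$ for all $j$. Since $|\nabla u_j|^2 \geq j\delta^2/2$ on $S$, we obtain
\begin{equation}\label{eq64}
|\nabla u(z)| \to + \infty \quad {\rm when} \; z \notin S \; {\rm and} \; {\rm dist}(z,S) \to 0.
\end{equation}
We define
\[
L(z,v) := \tfrac12 |v|^2 + E(u)(z) \, \chi(v - \nabla u(z)) \quad {\rm for} \; z \in \Omega \setminus S,
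\]
and $L := \frac12 |v|^2$ for the other $z \in \R \times \R^n$. The second term vanishes for $t \leq t_0$. By (\ref{eq64}), it also vanishes near $S$ when $v$ stays in a bounded set. So $L$ is of class $C^{\infty}$. By the choice of $\delta$, it satisfies the announced bounds and (T{\sc on}).

We claim that $V = u$. Let $L_j$ be defined by the same formula on all of $\Omega$, with $u_j$ instead of $u$. The function
\[
v \mapsto L_j - \partial_t u_j - \nabla u_j \cdot v = \tfrac12 |v - \nabla u_j|^2 + E(u_j) \big( \chi(v - \nabla u_j) - 1 \big)
\]
is convex, and it vanishes with its gradient at $v = \nabla u_j$. So it is nonnegative. For $t \leq t_0$, we have $L_j = \frac12 |v|^2$, and $u_j = u_0$ is the value function of this integrand. Hence every curve from $(0,a)$ to $(T,b)$ has an $L_j$-cost at least $u_j(T,b)$. Equality holds for the backward solution $x_j$ of $x' = \nabla u_j(t,x)$, $x(T) = b$, which is a segment issued from $a$ for $t \leq t_0$.

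We have $|L - L_j| \leq 4\delta^2$, and $L = L_j$ when $z \notin \overline{N_j}$. By Lemma \ref{lem21}, the $L_j$-cost of a fixed curve converges to its $L$-cost, so $V(T,b) \geq u(T,b)$. The $x_j$ are bounded in $W^{1,2}$, so a subsequence converges uniformly to an absolutely continuous curve. By the same lemma, the difference between the $L$-cost and the $L_j$-cost of $x_j$ tends to $0$ along this subsequence. So $V(T,b) \leq u(T,b)$, and the claim is proven.

Outside $S$ the function $V$ is smooth, so $\Sigma(L) \subset S$ by (\ref{eq62}). The set $S$ has empty interior. By (\ref{eq64}), $V$ is therefore not Lipschitz near any point of $S$, and (I) gives $S \subset \Sigma(L)$. Thus $\Sigma(L) = S$.

\vskip1mm
\noindent
{\bf Conclusion (III)}. By (I), $\Sigma(L)$ is a countable union of compact invisible sets, so the condition is sufficient. If $\mu(K) > 0$ for a compact invisible set $K$, then (II) with $\epsilon < \mu(K)$ gives $L$ such that $\mu(\Sigma(L)) > 0$. \qed

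\end{document}
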